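# Invariance, Designs, and the Two-Point Form Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of $L\times L$ unitaries is $k$-invariant if its first $k$ moments are independent of the basis. Its correlators are then functions of a long list of spectral form factors, and we ask which of these are needed to certify that it is an approximate unitary $k$-design. We show that the two-point form factor $\mathcal R_2(j)=\langle|\mathrm{Tr}\,U^j|^2\rangle$ is enough. Let $\eta=\sup_N (NL)^{-1}\big(\sum_{j\le N}\mathcal R_2(j)\big)^{1/2}$. An adaptive experiment with $k$ uncontrolled queries to $U$, its inverse, transpose or conjugate distinguishes a $k$-invariant ensemble from Haar with advantage $O(k(\eta+\log^2L/L))$. For Haar-random eigenvectors and any fixed spectrum with $\eta\ge\log^2L/L$, this is sharp at large $L$: $\Theta(1/\eta)$ queries are necessary and sufficient. For GUE time evolution at large $L$ and any time $t\ge1$, the number of queries is, up to constants, $t^{3/2}$ on the slope, $L/\sqrt t$ on the ramp and $\sqrt L$ on the plateau, with a maximum of $L^{3/4}$ at the dip.

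## 1 Introduction

Chaotic dynamics is often modeled by a Haar-random unitary. Unitary $k$-designs make this idea quantitative, and their defining moments are the ones probed by $2k$-point out-of-time-order correlators (OTOCs) [2]. Cotler, Hunter-Jones, Liu and Yoshida [1] found that time-independent Hamiltonians fit this picture only for a while. Evolution by the Gaussian Unitary Ensemble (GUE) approaches a design near the dip time and then drifts away. They proposed the weaker property of $k$-invariance, which asks only that the first $k$ moments be independent of the basis (see also [3]).

What separates a $k$-invariant ensemble from a $k$-design is purely spectral. But the spectral data that enter the $k$-th moment involve up to $2k$ eigenvalues, and they proliferate quickly. The third frame potential computed in [1] already has more than two hundred terms. It is natural to ask which of these data matter when $k$ is large.

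We show that a single number built from the two-point form factor,
$$
\eta(\mathcal E)=\sup_{N\ge1}\frac1{NL}\Big(\sum_{j=1}^N\mathcal R_2(j)\Big)^{1/2},\qquad \mathcal R_2(j)=\big\langle|\mathrm{Tr}\,U^j|^2\big\rangle_{\mathcal E},\tag{1}
$$
controls every $k$. Every $2k$-point OTOC of a $k$-invariant ensemble, with operators of norm at most one, is within $O(k(\eta+\log^2L/L))$ of its Haar value. The same is true of the outcome of any adaptive experiment with $k$ uncontrolled forward or backward queries. Conversely, a fixed spectrum with $\eta\gg1/L$ is detected with $O(1/\eta)$ such queries. Above the floor $\log^2L/L$, the form factor of a fixed spectrum therefore has an operational meaning: it gives, up to a constant, the cost of telling that spectrum from the Haar one. We also determine this cost for the GUE at all times $t\ge1$.

The closest earlier work is by Chen, Docter, Xu, Bouland and Hayden [5]. They used the polynomial method to show that invariant ensembles with small trace moments require $L^{\Omega(1)}$ queries. For the GUE, Gu, Quek, Yelin, Eisert and Leone [6, Theorem 15] proved the lower bound $\Omega(\min(t^{1/16},L^{1/4}))$, allowing inverse queries. Cui et al. [7] obtained designs against non-adaptive experiments from a condition on $|\mathrm{Tr}\,e^{-iHt}|$. These results give sufficient conditions. To our knowledge, matching upper and lower bounds were not known, either for general spectra or for the GUE.

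Our proof compares the spectrum with equally spaced eigenvalues, a comparison that also appears in the study of cyclic ergodicity [8]. The hybrid argument [9] bounds the effect of this replacement by the distance the eigenvalues travel. This loses a factor $\sqrt{\log L}$, because displacements on different scales add up. To remove the loss, we move eigenvalues by rare random jumps of mean zero. Each Fourier mode of the experiment's state then responds to essentially one scale of jumps. This is an adversary argument in the sense of [10], and like Belovs's treatment of product distributions [11] it works one coordinate at a time. The quantity (1) is a Besov norm, and we were guided to it by Peller's description of trace-class Hankel operators [12], although we do not use that theorem.

The paper is organized as follows. Section 2 describes the query model and states the results. Section 3 proves the bound on correlators, and Section 4 gives the matching experiment. Section 5 treats the GUE, and Section 6 discusses open questions. The appendices contain the construction of the jumps, two probabilistic estimates, and the random matrix calculations.

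## 2 Designs and form factors

### 2.1 Overview of the query model

Let $\mathcal E$ be a probability measure on $U(L)$, with $L\ge2$. Its Haar-invariant extension $\widetilde{\mathcal E}$ is the law of $WUW^\dagger$, where $U\sim\mathcal E$ and $W$ is an independent Haar unitary. Following [1], $\mathcal E$ is *$k$-invariant* if $U^{\otimes k}\otimes\bar U^{\otimes k}$ has the same average in $\mathcal E$ and $\widetilde{\mathcal E}$.

A *$k$-query experiment* prepares the state $V_kU_kV_{k-1}\cdots U_1V_0|0\rangle$ and measures a projector. The $V_i$ are arbitrary unitaries on the system and an ancilla. Each $U_i$ is a prescribed one of $U,U^\dagger,U^T,\bar U$, acting on the system. Queries are not controlled, so the global phase of $U$ is invisible.

Let $\mathrm{Adv}_k(\mathcal E)$ be the supremum, over such experiments, of the difference between the acceptance probabilities for $\mathcal E$ and for Haar. This is half the error that defines the strong approximate designs of [4]. We write $k_*(\mathcal E)$ for the least $k$ with $\mathrm{Adv}_k(\mathcal E)\ge1/2$.

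An *amplitude of order $k$* is a function
$$
p(U)=\langle0|B_{2k}U_{2k}B_{2k-1}\cdots U_1B_0|0\rangle,\qquad\|B_i\|\le1,\tag{2}
$$
in which $k$ of the $U_i$ are $U$ or $U^T$ and the other $k$ are $U^\dagger$ or $\bar U$. We set $s_i=1$ in the first case and $s_i=-1$ in the second. The acceptance probability of a $k$-query experiment has this form. So does a $2k$-point OTOC of operators of norm at most one, since the normalized trace is an expectation in a maximally entangled state.

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. For the Haar ensemble $\mathcal R_2(j)=\min(j,L)$ [16], so $\eta(\mathrm{Haar})=1/L$.

### 2.2 Statement of results

**Theorem 1.** *Let $\mathcal E$ be $k$-invariant and $\eta=\eta(\mathcal E)$. Every amplitude $p$ of order $k$ satisfies*
$$
\big|\langle p\rangle_{\mathcal E}-\langle p\rangle_{\rm Haar}\big|\le Ck\,\min\Big\{\eta+\frac{\log^2L}{L},\ \sqrt{\log L}\,\Big(\eta+\frac1L\Big)\Big\}.\tag{3}
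$$
*In particular, the same bound holds for $\mathrm{Adv}_k(\mathcal E)$.*

No assumption is made on higher form factors. For the converse, fix $\Lambda\in U(L)$ and let $\mathcal E_\Lambda$ be the law of $W\Lambda W^\dagger$, so that $\mathcal R_2(j)=|\mathrm{Tr}\,\Lambda^j|^2$.

**Theorem 2.** *There is an absolute constant $C_1$ such that $k_*(\mathcal E_\Lambda)\le C/\eta$ whenever $\eta=\eta(\mathcal E_\Lambda)\ge C_1/L$. The experiment uses only $U$ and $U^\dagger$. Consequently, for all sufficiently large $L$ and every $\Lambda$ with $\eta\ge\log^2L/L$,*
$$
k_*(\mathcal E_\Lambda)\asymp\inf_{N\ge1}\frac{NL}{\big(\sum_{j=1}^N|\mathrm{Tr}\,\Lambda^j|^2\big)^{1/2}} .
$$

Some restriction on the ensemble is needed in a converse, since an averaged form factor can be dominated by rare events. If $U$ is the identity with probability $\epsilon$ and Haar otherwise, then $\eta\ge\sqrt\epsilon$, while $\mathrm{Adv}_k\le\epsilon$ for all $k$.

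This does not happen for the GUE. Let $H$ have density proportional to $e^{-L\mathrm{Tr}H^2/2}$, and let $\mathcal E^{\rm GUE}_t$ be the law of $e^{-iHt}$. All queries use the same $H$ and the same $t$.

**Theorem 3.** *For all sufficiently large $L$ and all $t\ge1$,*
$$
k_*(\mathcal E_t^{\rm GUE})\asymp\min\Big\{t^{3/2},\ \frac{L}{\sqrt{\min(t,L)}}\Big\}.
$$

## 3 Correlators and couplings

In this section we prove Theorem 1. We identify the unit circle with $\mathbb T=\mathbb R/\mathbb Z$ through $e(x)=e^{2\pi ix}$, and write $1$ for the uniform measure. The spectral measure $\mu$ of $U$ gives mass $1/L$ to each eigenphase, so that $\hat\mu(j)=\int e(jx)\,d\mu=\mathrm{Tr}\,U^j/L$. We abbreviate
$$
\bar\eta=\eta+\frac{\log^2L}{L}.
$$

### 3.1 Comparing two spectra

For a list $\vec\lambda$ of $L$ eigenvalues, let $P(\vec\lambda)$ be the average of $p(W\,\mathrm{diag}(\vec\lambda)\,W^\dagger)$ over Haar $W$. This function is invariant under permutations and under a global phase. Since $p$ is a polynomial of bidegree $(k,k)$, $k$-invariance gives $\langle p\rangle_{\mathcal E}=\langle P(\mathrm{spec}\,U)\rangle_{\mathcal E}$.

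Let $P_{\rm eq}$ be the value of $P$ at the $L$-th roots of unity, and let $\mu_{\rm eq}$ be their spectral measure. It suffices to bound $|\langle p\rangle_{\mathcal E}-P_{\rm eq}|$ by the right side of (3), because that bound can then be applied to the Haar ensemble too.

Each query can be written $U_i=\sum_a\lambda_a^{s_i}\Pi_{ia}$, where $\Pi_{ia}$ projects onto the $a$-th column of $W$ or of $\bar W$. Changing $\vec\lambda$ to $\vec\lambda'$ one query at a time gives
$$
P(\vec\lambda')-P(\vec\lambda)=\sum_{i=1}^{2k}\sum_{a=1}^L\big((\lambda'_a)^{s_i}-\lambda_a^{s_i}\big)\,\big\langle u_{ia}(\vec\lambda'),\,v_{ia}(\vec\lambda)\big\rangle .\tag{4}
$$
Here $v_{ia}$ is $\Pi_{ia}$ applied to the ket to the right of $U_i$ in (2), and $u_{ia}$ is $\Pi_{ia}$ applied to the adjoint of the bra on its left. Both are vector-valued functions of $W$, and the inner product includes the average over $W$. We have
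$$
\sum_a\|u_{ia}\|^2\le1,\qquad\|v_{ia}(\vec\lambda)\|^2\le\frac1L\quad\text{if $\vec\lambda$ is an ordering of the roots of unity.}\tag{5}
$$
For the second bound, note that $U\mapsto e(1/L)U$ preserves the law of $W\,\mathrm{diag}(\vec\lambda)\,W^\dagger$. It changes the ket only by a phase, and it permutes the eigenprojectors cyclically. The $L$ numbers $\|v_{ia}\|^2$ are therefore equal, and their sum is at most one.

Let $\mathcal W_2$ be the quadratic Wasserstein distance on $\mathbb T$. Between two empirical measures of $L$ points it is attained by a matching. Thus (4), (5) and Cauchy–Schwarz give
$$
|P(\mathrm{spec}\,U)-P_{\rm eq}|\le4\pi k\,\mathcal W_2(\mu,\mu_{\rm eq}).\tag{6}
$$

For a signed measure $\sigma$ of total mass zero, let $\|\sigma\|_{-1}$ be the smallest $L^2$ norm of a primitive of $\sigma$. The following estimate is proved in App. B.

**Lemma 1.** *For probability measures $\mu,\sigma$ on $\mathbb T$,*
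$$
\mathcal W_2(\mu,\sigma)^2\le8\,\|\mu-\sigma\|_{-1}\big(\|\mu-\sigma\|_{-1}+\|\mu-1\|_{-1}\big).
$$

Taking the first measure to be uniform, and using $\mathcal W_2(1,\mu_{\rm eq})\le1/L$, we get
$$
\mathcal W_2(\sigma,\mu_{\rm eq})\le3\|\sigma-1\|_{-1}+1/L.\tag{7}
$$
Moreover,
$$
\mathbb E\|\mu-1\|_{-1}^2=\sum_{j\ne0}\frac{\mathbb E|\hat\mu(j)|^2}{(2\pi j)^2}\le C\big(\eta^2\log L+L^{-2}\big).\tag{8}
$$
Indeed, by (1) each dyadic block of frequencies contributes $O(\eta^2)$, and for $|j|>L^2$ we use $|\hat\mu(j)|\le1$. Equations (6)–(8) prove the second bound in (3).

### 3.2 Moving eigenvalues at random

The logarithm in (8) cannot be dropped: for a linear ramp, all dyadic blocks contribute equally. To do better, we use the fact that (4) holds for every ordering of the two spectra, and we average over random orderings. The first ingredient is a random way of moving a single point.

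**Lemma 2.** *Let $\mu$ be the spectral measure of $e(\theta)U$, where $U\sim\mathcal E$ and $\theta$ is independent and uniform. There is a coupling $\Gamma(dx,dy)=\kappa(y,x)\,dx\,\mu(dy)$ of the uniform measure and $\mu$, depending on $(U,\theta)$, with the following properties.*

*(a) $\mathbb E\int\mathrm{dist}(x,y)\,d\Gamma\le C\bar\eta\log L$.*

*(b) For $s=\pm1$ let*
$$
Xf(y)=\int\big(e(sy)-e(sx)\big)f(x)\,\kappa(y,x)\,dx .
$$
*Then $\mathbb E\|Xf\|_{L^2(\mu)}^2\le C\eta^2\|f\|_2^2$ for every deterministic, Hilbert-space-valued $f\in L^2(\mathbb T)$.*

This is proved in App. A. The important feature is that (b) has no logarithm.

The second ingredient is a set of starting points. They must be almost as rigid as the roots of unity, yet each must be free to lie anywhere once the others are fixed.

**Lemma 3.** *There are random points $x_1,\dots,x_L\in\mathbb T$, each uniformly distributed, with empirical measure $\nu_x$, such that:*

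*(a) the conditional density of each $x_a$ given the others lies in $[e^{-4},e^4]$;*

*(b) $\mathrm{Var}\sum_af(x_a)\le L\|f\|_2^2$ for all $f\in L^2(\mathbb T)$;*

*(c) $\mathbb E\|\nu_x-1\|_{-1}^2\le C\log^3L/L^2$.*

This is proved in App. B.

### 3.3 Proof of Theorem 1

Sample $(\mu,\Gamma)$ as in Lemma 2, and independently sample $\vec x$ as in Lemma 3. Given these, sample each $y_a$ independently from $\kappa(y,x_a)\mu(dy)$. Let $\nu_y$ be the empirical measure of the $y_a$.

Order the roots of unity as $\vec\lambda$ so that they match $\vec x$ optimally, by a rule depending only on $\vec x$. Order the spectrum of $e(\theta)U$ as $\vec\lambda'$ so that it matches $\vec y$ optimally, by a rule depending only on $(\mu,\vec y)$. The expectation of (4) is then $\langle p\rangle_{\mathcal E}-P_{\rm eq}$.

We show that each $i$ contributes $O(\bar\eta)$. We drop the index $i$ and take $s_i=1$, the other case being identical. Split
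$$
\lambda_a'-\lambda_a=\big(\lambda'_a-e(y_a)\big)+\big(e(y_a)-e(x_a)\big)+\big(e(x_a)-\lambda_a\big).\tag{9}
$$

**The middle term.** Fix $a$, and condition on $\Gamma$ and on all pairs $(x_b,y_b)$ with $b\ne a$. The conditional law of $(x_a,y_a)$ is $\gamma(x)\Gamma(dx,dy)$, where $\gamma$ is the density from Lemma 3(a). Under this conditioning, $u_a=u(y_a)$ is a function of $y_a$ alone and $v_a=v(x_a)$ is a function of $x_a$ alone. The conditional expectation of $(e(y_a)-e(x_a))\langle u_a,v_a\rangle$ is therefore
$$
\int\big\langle u(y),\,X(\gamma v)(y)\big\rangle\,\mu(dy).
$$
Since $\gamma\ge e^{-4}$, we have $\mathbb E\|u\|_{L^2(\mu)}^2\le e^4\,\mathbb E\|u_a\|^2$. The function $\gamma v$ is determined by $(x_b)_{b\ne a}$, so it is independent of $\Gamma$. Lemma 2(b) and (5) give $\mathbb E\|X(\gamma v)\|^2_{L^2(\mu)}\le C\eta^2/L$. Summing over $a$, the middle term contributes at most
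$$
\frac{C\eta}{\sqrt L}\sum_a\big(\mathbb E\|u_a\|^2\big)^{1/2}\le C\eta .
$$

**The outer terms.** As in (6), these contribute at most
$$
2\pi\,\mathbb E\,\mathcal W_2(\mu,\nu_y)+2\pi\,\mathbb E\,\mathcal W_2(\nu_x,\mu_{\rm eq}).
$$
The second term is $O(\bar\eta)$ by (7) and Lemma 3(c).

For the first, let $J_{xy}$ be the indicator of the shorter arc between $x$ and $y$, signed so that $J_{xy}'=\delta_x-\delta_y$. Then $(\nu_x-1)-(\nu_y-\mu)$ has the primitive
$$
\frac1L\sum_aJ_{x_ay_a}-\int J_{xy}\,d\Gamma ,
$$
which has mean zero given $\Gamma$. Fix $\Gamma$ and a point $z\in\mathbb T$. The law of total variance, conditioning on $\vec x$, and Lemma 3(b) give
$$
\mathrm{Var}\sum_aJ_{x_ay_a}(z)\le L\int\mathrm{Var}\big(J_{xy}(z)\,|\,x\big)\,dx+L\int\mathbb E\big(J_{xy}(z)\,|\,x\big)^2dx=L\int J_{xy}(z)^2\,d\Gamma .
$$
The integral of $J_{xy}(z)^2$ over $z$ is $\mathrm{dist}(x,y)$. Lemmas 2(a) and 3(c) now yield
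$$
\mathbb E\|\nu_y-\mu\|_{-1}^2\le C\Big(\frac{\log^3L}{L^2}+\frac{\bar\eta\log L}{L}\Big)\le\frac{C\bar\eta^2}{\log L},
$$
where the last step uses $\bar\eta\ge\log^2L/L$. By (8), $\mathbb E\|\mu-1\|_{-1}^2\le C\bar\eta^2\log L$. Lemma 1 and Cauchy–Schwarz then give $\mathbb E\,\mathcal W_2(\mu,\nu_y)^2\le C\bar\eta^2$.

Summing over the $2k$ values of $i$ proves the first bound in (3). ∎

## 4 Form factors from recurrence

We now turn to Theorem 2. The experiment must collect the signal from many traces $\mathrm{Tr}\,U^j$ at once, and it does so by waiting for a state to return. We use the first-return amplitudes of Grünbaum, Velázquez, Werner and Werner [13]. A different recurrence test, also combined with amplitude amplification, was studied by Freedman [14].

### 4.1 The return probability

Let $|\xi\rangle$ be a maximally entangled state of the system and a copy, and let $Q=1-|\xi\rangle\langle\xi|$. Starting from $|\xi\rangle$, we repeatedly apply $U$ and test whether the state is $|\xi\rangle$. The probability that at least one of the first $N$ tests succeeds is
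$$
q_N=\sum_{n=1}^N|\alpha_n|^2,\qquad\alpha_n=\langle\xi|U(QU)^{n-1}|\xi\rangle .
$$
For $|z|<1$ put $\alpha(z)=\sum_{n\ge1}\alpha_nz^n$ and $g(z)=\sum_{j\ge1}\hat\mu(j)z^j$. Decomposing $\hat\mu(j)=\langle\xi|U^j|\xi\rangle$ according to the first return gives $g=\alpha(1+g)$. The function $1+2\,\mathrm{Re}\,g$ is the Poisson integral of $\mu$, so it is nonnegative and $|1+g|\ge1/2$. Hence
$$
g=\frac{\alpha}{1-\alpha},\qquad|\alpha|\le2|g| .\tag{10}
$$

We need a bound in the other direction. It fails pointwise where $\alpha$ is close to $1$, but it holds after a supremum over scales.

**Lemma 4.** *For a fixed $\Lambda$ let $\tau=\sup_N\sqrt{q_N}/N$. Then $\eta(\mathcal E_\Lambda)\le C\tau$.*

*Proof.* For $l\ge0$ let $r_l=\exp(-2^{-l})$, and let $\mathcal P_l$ be the Poisson kernel at radius $r_l$. Set
$$
h_l(x)=\mathcal P_l*\mu(x)=1+2\,\mathrm{Re}\,g(r_le(-x)),\qquad A_l(x)=|\alpha(r_le(-x))| .
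$$
By Parseval and the definition of $\tau$, we have $\|A_l\|_2\le C\tau2^l$. Where $A_l\le1/2$, (10) gives $|h_l-1|\le4A_l\le2$. The set $\{h_l>3\}$ therefore has measure at most $C\tau^24^l$.

We control the large values of $h_l$ by a Calderón–Zygmund stopping time. Let $\bar\mu_l$ be the density obtained by averaging $\mu$ over dyadic intervals of length $2^{-l}$. Since $\mathcal P_l(x)\asymp2^l/(1+4^l\mathrm{dist}(x,0)^2)$, there is an absolute $C_0\ge1$ with
$$
\bar\mu_l\le C_0h_l,\qquad h_l\le C_0\,\mathcal P_l*\bar\mu_l .
$$
Put $B=3C_0$, and let $E_m$ be the set on which $m$ is the first level with $\bar\mu_m>B$. Then $E_m\subset\{h_m>3\}$, so $|E_m|\le C\tau^24^m$.

The set $E_m$ is a union of level-$m$ intervals. On these, $\bar\mu_m\le2B$ and $\bar\mu_l\le2^{l-m}\cdot2B$ for $l\ge m$. Therefore
$$
\|(\bar\mu_l-B)_+\|_2^2\le\sum_{m\le l}\int_{E_m}\bar\mu_l^2\le4B^2\sum_{m\le l}2^{l-m}|E_m|\le C\tau^24^l .
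$$
Treating the cases $A_l\le1/2$ and $A_l>1/2$ separately, we have pointwise
$$
|h_l-1|\le CA_l+(h_l-C_0B)_+\le CA_l+C_0\,\mathcal P_l*(\bar\mu_l-B)_+ .
$$
So $\|h_l-1\|_2\le C\tau2^l$. By Parseval, $\sum_{j\le2^l}|\hat\mu(j)|^2\le C\tau^24^l$ for every $l$, which is the claim. ∎

### 4.2 Proof of Theorem 2

We use amplitude estimation [15]. If a unitary circuit accepts with probability $q$, then for $0<\epsilon\le1$ one can estimate $\sqrt q$ to within $\epsilon$, with probability at least $0.99$, using the circuit and its inverse $O(1/\epsilon)$ times.

Choose $N$ such that $\sqrt{q_N}\ge\tau N/2$ for $\Lambda$, and put $\epsilon=\tau N/8\le1/4$. Recording each test in a fresh qubit turns the recurrence experiment into a unitary circuit with $N$ queries. Estimate $\sqrt{q_N}$ to within $\epsilon$, and accept if the estimate is at least $3\epsilon$. This uses $O(N/\epsilon)=O(1/\tau)$ queries, which is $O(1/\eta)$ by Lemma 4.

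By (10), $q_N$ depends only on the spectrum, so $\mathcal E_\Lambda$ is accepted with probability at least $0.99$. For the Haar ensemble, (10) and Parseval at radius $e^{-1/N}$ give
$$
\langle q_N\rangle_{\rm Haar}\le4e^2\sum_{j\ge1}e^{-2j/N}\frac{j}{L^2}\le\frac{CN^2}{L^2}.
$$
By Markov's inequality, $\sqrt{q_N}\ge2\epsilon$ has Haar probability at most $C/(\tau L)^2$. This is below $1/4$ when $\eta\ge C_1/L$ with $C_1$ large, so the advantage exceeds $1/2$.

The matching lower bound for $\eta\ge\log^2L/L$ is Theorem 1. ∎

## 5 Time scales for the GUE

Write $Z(t)=\mathrm{Tr}\,e^{-iHt}$. The asymptotic behavior of its mean and variance is well known [1, 20]. We need estimates that are uniform in $t$, and we derive them in App. C.

**Lemma 5.** *For $t\ge1$:*

*(a) $\frac14\min(t,L)\le\mathrm{Var}\,Z(t)\le\min(t,L)$;*

*(b) $|\langle Z(t)\rangle|\le L/t$;*

*(c) as $L\to\infty$, uniformly for $t\le L^{2/3}$,*
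$$
t^{3/2}\langle Z(t)\rangle/L=\sqrt t\,J_1(2t)+O(t^3/L^2)+o(1).
$$

Let $S=Lt^{-3/2}+\sqrt{\min(t,L)}$, and note that $S\ge L^{1/4}$. Theorem 3 is the statement $k_*\asymp L/S$.

**Lower bound.** We bound the mean by (c) up to time $L^{2/3}$ and by (b) afterwards. Together with (a), this gives
$$
\langle|Z(jt)|^2\rangle\le C\big(L^2(jt)^{-3}+\min(jt,L)\big)\le CjS^2 .
$$
So $\eta\le CS/L$. The term $\log^2L/L$ is smaller than this, and Theorem 1 gives $k_*\ge cL/S$.

**Upper bound.** We first find a bounded integer $j$, depending on $t$, such that $|Z(jt)|\ge cS$ with probability at least $0.9$.

Suppose that $t\le c_0\sqrt L$. We have $\sqrt tJ_1(2t)=\pi^{-1/2}\cos(2t-3\pi/4)+O(1/t)$, and the functions $\cos(\vartheta-3\pi/4)$ and $\cos(2\vartheta-3\pi/4)$ have no common zero. By (c), for a large absolute integer $j_0$, one of $j=j_0$ and $j=2j_0$ satisfies $|\langle Z(jt)\rangle|\ge cLt^{-3/2}$. The standard deviation is at most $\sqrt{2j_0t}$. Chebyshev's inequality proves the claim if $c_0$ is a small enough constant.

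Suppose instead that $t\ge c_0\sqrt L$, so that $S^2\asymp\min(t,L)$. By (a), the real or the imaginary part of $Z(t)$ has variance at least $\min(t,L)/8$. We use the following case of Soshnikov's theorem [18, Theorem 1]. For determinantal processes given by orthogonal projections of rank $L$, a real linear statistic with test function bounded by $1$ and variance at least $c\sqrt L$ is asymptotically Gaussian after centering and normalization. (The compact support assumed in [18] is arranged by truncating sufficiently far out.) This applies along every sequence of times $t\ge c_0\sqrt L$, so the convergence is uniform in $t$. Gaussian anticoncentration proves the claim with $j=1$.

Finally, amplitude estimation measures $|\mathrm{Tr}\,U^j|/L=|\langle\xi|U^j|\xi\rangle|$ to within $cS/(4L)$ using $O(L/S)$ queries. We accept if the estimate exceeds $cS/(2L)$. The GUE is accepted with probability at least $0.89$. For Haar unitaries $\langle|\mathrm{Tr}\,U^j|^2\rangle\le2j_0=o(S^2)$, so they are accepted with probability at most $0.01+o(1)$. This proves Theorem 3. ∎

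We summarize the time scales, up to constants:

| regime | time | queries $k_*$ |
|---|---|---|
| slope | $1\le t\le\sqrt L$ | $t^{3/2}$ |
| dip | $t\asymp\sqrt L$ | $L^{3/4}$ |
| ramp | $\sqrt L\le t\le L$ | $L/\sqrt t$ |
| plateau | $t\ge L$ | $\sqrt L$ |

The zeros of the Bessel function leave no trace in this table, because an experiment can repeat the evolution. The frame potential estimate of [1] suggests a design of order up to $L$ at the dip. That is a different measure of error, and against adaptive experiments with time reversal the order is $L^{3/4}$.

The same lower bound applies to the $m$-th power of a Haar unitary, for which $\mathcal R_2(j)\le jm$ and $\eta\le\sqrt m/L$. Theorem 1 gives $k_*\ge cL/\sqrt{m\log L}$ for all $m$, and $k_*\ge cL/\sqrt m$ for $m\ge\log^4L$. For $m=2$ this improves the bound $L^{\Omega(1)}$ of [5, Corollary II.1] to $\Omega(L/\sqrt{\log L})$.

## 6 Discussion

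Our results separate the formation of a design into two tasks. The first is to become $k$-invariant, which concerns the eigenvectors. The second is spectral, and it can be verified from the two-point form factor at multiples of the evolution time. For an ensemble that is only approximately invariant, one adds to (3) the advantage of distinguishing $\mathcal E$ from $\widetilde{\mathcal E}$. The normalization in (1) also gives the ramp a special role: a linear ramp is the growth rate at which all scales $N$ are equally useful to an observer.

Several questions remain. For fixed spectra with $C_1/L\le\eta\le\log^2L/L$, our bounds differ by a factor of up to $\sqrt{\log L}$. We also do not know whether distinguishing a Haar unitary from its square takes order $L$ queries. Controlled queries would reveal the global phase, which our proof randomizes, so they call for a different analysis. Finally, the experiments in Theorems 2 and 3 use time reversal, and it would be interesting to find the corresponding formula for adaptive experiments that only evolve forward.

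## A Construction of the coupling

We prove Lemma 2. We construct the coupling for the spectral measure $\mu$ of $U$, and rotate it by $\theta$ at the end. A point $y$ will choose a scale $2^{-l}$ with probability $\omega_l(y)$ and make a jump of mean zero on that scale. We choose $\omega_l$ large enough that a small change in the shape of the jump can absorb the irregularity of $\mu$.

We regard measures and functions on $\mathbb T$ as periodic objects on $\mathbb R$. For a compactly supported function $f$, write $f_l(x)=2^lf(2^lx)$.

Fix a smooth, even $\varphi\ge0$ that is supported in $[-1,1]$, is positive on $[-\frac12,\frac12]$, and satisfies $\sum_n\varphi(x+n)=1$. Convolution with $\varphi_0=\varphi$ sends every periodic measure to a constant. The function $\psi=\varphi-\varphi_1$ is even and has integral zero, so $\psi=\Psi''$ with $\Psi$ supported in $[-1,1]$. Put $c_\Psi=\int\Psi$ and $\zeta=\Psi-c_\Psi\varphi$. Then $\int\zeta=0$, and
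$$
\psi_l=4^{-l}(\Psi_l)'',\qquad\Psi_l=\zeta_l+c_\Psi\varphi_0-c_\Psi\sum_{0\le m<l}\psi_m .\tag{11}
$$

### A.1 Jump probabilities

Let $\mathcal F$ consist of $\varphi_1$, $\varphi_{-1}$, and the derivatives of $\psi$ and $\zeta$ of orders $0$ to $3$. For a dyadic interval $I\subset\mathbb T$ of length $2^{-m}$, define
$$
d_I=\max_{f\in\mathcal F}\ \sup_{x\in I}\big|(\mu-1)*f_m(x)\big| .
$$
If $x\in I$ and $d_I\le1/2$, the choices $f=\varphi_{\pm1}$ give
$$
\mu*\varphi_{m+1}(x)\ge\tfrac12,\qquad\mu\big([x-2^{-m},x+2^{-m}]\big)\le C2^{-m}.\tag{12}
$$
The inequality $|I|\sup_I|F|^2\le2\int_I|F|^2+2|I|^2\int_I|F'|^2$, together with Parseval and (1), gives
$$
\mathbb E\sum_{|I|=2^{-m}}|I|\,d_I^2\le C\sum_{j\ge1}\frac{\mathbb E|\hat\mu(j)|^2}{(1+2^{-m}j)^3}\le C\eta^24^m .\tag{13}
$$

Let $A\ge12$ and $0<\delta\le1/10$ be absolute constants, to be fixed below. For $l\ge0$ define the envelope
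$$
\rho_l(x)=A\sup_{m\ge0}\ \sup_{|I|=2^{-m}}\ d_I\Big(\frac32\Big)^{l-m}\frac{2^{-m}}{2^{-l}+2^{-m}+\delta\,\mathrm{dist}(x,I)} .
$$
Directly from the definition,
$$
\tfrac32\rho_l\le\rho_{l+1}\le3\rho_l,\qquad\rho_l(y)\le\big(1+\delta2^l|x-y|\big)\rho_l(x),\tag{14}
$$
$$
d_I\le2\rho_l(x)/A\qquad\text{for }x\in I,\ |I|=2^{-l}.\tag{15}
$$
The square of the last fraction in $\rho_l$ has integral at most $3\delta^{-1}|I|\min(1,2^{l-m})$. Bounding the supremum of squares by a sum and using (13),
$$
\mathbb E\|\rho_l\|_2^2\le\frac{CA^2}{\delta}\eta^24^l\Big(\sum_{r\ge0}(9/16)^r+\sum_{r\ge1}(8/9)^r\Big)\le\frac{CA^2}{\delta}\eta^24^l .\tag{16}
$$
In particular $\rho_l$ is almost surely finite and continuous. It is strictly positive because $\mu$ is atomic, so some $d_I$ is nonzero.

Set $b_{-1}=1$, $b_l=(1-\rho_l)_+$ and $\omega_l=b_{l-1}-b_l$. By (14), $b_l$ vanishes for large $l$. Thus $0\le\omega_l\le\rho_l$ and $\sum_{l\ge0}\omega_l=1$, with finitely many nonzero terms.

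Suppose that $l\ge1$ and that $\omega_l(y)>0$ for some $y$ in a level-$l$ interval $I$. Then $\rho_{l-1}(y)<1$, so $\rho_l(y)\le3$. Hence $d_I\le1/2$ by (15), and $\mu(I)\le C|I|$ by (12). The last bound is trivial for $l=0$. Since $\rho_l$ varies by at most a factor $2$ on $I$, we conclude that
$$
\|\omega_l\|_{L^2(\mu)}\le C\|\rho_l\|_2 .\tag{17}
$$

### A.2 Correcting the marginal

If the jump on scale $2^{-l}$ had density $\varphi_l$, the point would end with density $\sum_l(\omega_l\mu)*\varphi_l$. Summation by parts and (11) give
$$
1-\sum_l(\omega_l\mu)*\varphi_l=\sum_l(b_l\mu)*\psi_l=\sum_lG_l'',\tag{18}
$$
where all sums run over $l\ge0$ and
$$
G_l=4^{-l}\Big[(b_l\mu)*\zeta_l-c_\Psi\sum_{r\ge1}4^{-r}(b_{l+r}\mu)*\psi_l\Big].
$$
We repair this defect by defining
$$
\kappa(y,x)=\sum_l\big[\omega_l(y)\varphi_l(x-y)+\chi_l(y,x)\big],\qquad\chi_l(y,x)=\partial_x^2\,\frac{G_l(x)\,\varphi_{l+1}(x-y)}{\mu*\varphi_{l+1}(x)},\tag{19}
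$$
with the fraction set to zero outside the support of $G_l$. We must check that $\chi_l$ is well defined and small.

Let $x\in\mathrm{supp}\,G_l$. Then $\rho_l\le1$ at some point within $2^{-l}$ of $x$, so $\rho_l(x)\le1+\delta$. By (15), the estimates (12) hold at $x$ with $m=l$. The denominator in (19) is therefore at least $1/2$, and its $i$-th derivative is $O(2^{il})$ for $i\le3$.

For $|y-x|\le2^{-l}$ and $r\ge0$, (14) gives
$$
|b_{l+r}(y)-b_{l+r}(x)|\le2\cdot3^r\min(1,\delta2^r)\,\rho_l(x).
$$
For any $f\in\mathcal F$ with integral zero and any $b=b_{l+r}$, we can write
$$
(b\mu)*f_l(x)=b(x)\,(\mu-1)*f_l(x)+\int\big(b(y)-b(x)\big)f_l(x-y)\,\mu(dy).
$$
We bound the first term by (15), and the second by (12) and the preceding display. This yields, for $0\le i\le3$,
$$
|G_l^{(i)}(x)|\le C\epsilon\,2^{(i-2)l}\rho_l(x),\qquad\epsilon=\frac1A+\sum_{r\ge0}\Big(\frac34\Big)^r\min(1,\delta2^r),
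$$
where $C$ does not depend on $A$ or $\delta$.

The function $\chi_l(y,x)$ is supported where $x\in\mathrm{supp}\,G_l$ and $|x-y|\le2^{-l-1}$. There $\rho_l(y)\le(1+\delta)^2\le5/4$, and so
$$
\omega_l(y)\ge\min(1,\rho_l(y))-\tfrac23\rho_l(y)\ge\tfrac2{15}\rho_l(y)\ge\tfrac1{15}\rho_l(x).
$$
The Leibniz rule now gives
$$
|\partial_x^i\chi_l(y,x)|\le C\epsilon\,2^{(i+1)l}\omega_l(y),\qquad i=0,1 .
$$
Since $\epsilon\to0$ as $A\to\infty$ and $\delta\to0$, we can fix $A$ and $\delta$ so that $|\chi_l(y,x)|\le\omega_l(y)\varphi_l(x-y)$. Then every term of $\kappa$ is nonnegative.

As a function of $x$, $\chi_l$ is the second derivative of a compactly supported function, so its integral and first moment vanish. Hence
$$
\kappa(y,x)=\sum_l\omega_l(y)\,2^lw_{l,y}\big(2^l(x-y)\big),\tag{20}
$$
where each $w_{l,y}$ is a smooth probability density supported in $[-1,1]$, with mean zero and $|w_{l,y}'|\le C$.

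Finally, $\int\chi_l(y,x)\mu(dy)=G_l''(x)$, so (18) gives $\int\kappa(y,x)\mu(dy)=1$. After periodization, $\kappa(y,x)\,dx\,\mu(dy)$ is a coupling of the uniform measure and $\mu$.

### A.3 The two estimates

By (16) and (17), $\mathbb E\|\omega_l\|^2_{L^2(\mu)}\le C\eta^24^l$. Therefore
$$
\mathbb E\int\mathrm{dist}(x,y)\,d\Gamma\le\sum_l2^{-l}\,\mathbb E\!\int\omega_l\,d\mu\le\sum_l\min(2^{-l},C\eta)\le C\bar\eta\log L,
$$
which is part (a).

For (b), take $s=1$; the other sign follows by complex conjugation. Let $\hat w(\xi)=\int e(\xi x)w(x)\,dx$ for a density $w$ in (20). Its zero mean and bounded derivative give
$$
|\hat w'(\xi)|\le C\min\big(|\xi|,(1+|\xi|)^{-1}\big).
$$
For the Fourier mode $e_n(x)=e(nx)$, it follows that
$$
|Xe_n(y)|\le\sum_l\omega_l(y)\,\big|\hat w_{l,y}(2^{-l}n)-\hat w_{l,y}(2^{-l}(n+1))\big|\le C\sum_l2^{-l}\omega_l(y)\min\Big(\frac{1+|n|}{2^l},\frac{2^l}{1+|n|}\Big).
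$$
The minima have a bounded sum over $l$. By Minkowski's inequality, $\mathbb E\|Xe_n\|_{L^2(\mu)}^2\le C\eta^2$ for every $n$.

Now rotate both coordinates of the coupling by the uniform angle $\theta$. This multiplies $\langle Xe_n,Xe_{n'}\rangle_{L^2(\mu)}$ by $e((n'-n)\theta)$, so distinct modes are orthogonal on average. Since $\|X\|\le2$, we may expand $f$ in a Fourier series to obtain
$$
\mathbb E\|Xf\|^2_{L^2(\mu)}\le\|f\|_2^2\,\sup_n\mathbb E\|Xe_n\|^2_{L^2(\mu)}\le C\eta^2\|f\|_2^2 .\qquad∎
$$

## B Matchings and rigid points

### B.1 Proof of Lemma 1

Let $F,G$ be primitives on $\mathbb R$ of the periodic measures $\mu,\sigma$. Normalize them so that $D(x)=F(x)-x$ and $G(x)-x$ have mean zero. Put $\Delta=|F-G|$, so that $\|\Delta\|_2=\|\mu-\sigma\|_{-1}$ and $\|D\|_2=\|\mu-1\|_{-1}$.

Use the monotone coupling, which pairs $F^{-1}(s)$ with $G^{-1}(s)$. For almost all $x<x'$, it carries the mass
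$$
m(x,x')=(F(x)-G(x'))_++(G(x)-F(x'))_+
$$
across the whole interval $[x,x']$. The square of the length of an interval is twice the area of the pairs $x<x'$ inside it. Hence
$$
\mathcal W_2(\mu,\sigma)^2\le2\int_0^1dx\int_x^\infty m(x,x')\,dx'.
$$

Monotonicity of $F$ and $G$ gives $m\le\min(\Delta(x),\Delta(x'))$. It also shows that $m>0$ implies $F(x')-F(x)\le\max(\Delta(x),\Delta(x'))$. In that case $x'-x\le R(x)+R(x')$, where $R=\Delta+|D|$. Thus
$$
m(x,x')\le\Delta(x)\,\mathbf 1\{x'-x\le2R(x)\}+\Delta(x')\,\mathbf 1\{x'-x\le2R(x')\}.
$$
Integrating and using periodicity, $\mathcal W_2^2\le8\int_0^1\Delta R$. Cauchy–Schwarz finishes the proof. ∎

### B.2 Proof of Lemma 3

We use a weakly interacting gas on the dyadic tree, in the spirit of the hierarchical Coulomb gas [17]. Let $M=\lceil\log_2L\rceil$. For a dyadic interval $I$, let $N_I$ be the number of points in $I$, and let $T_I$ be the number in its left half minus the number in its right half. Let $z_n=\mathbb Ee^{-|S_n|/M}$, where $S_n$ is a sum of $n$ independent fair signs. Give $\vec x$ the density
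$$
\Phi(\vec x)=\prod_{|I|>2^{-M}}\frac{e^{-|T_I|/M}}{z_{N_I}} .
$$
Revealing the binary digits of the points level by level shows that $\Phi$ integrates to one. Given the first $l$ digits of all points, the next digits are independent between different level-$l$ intervals. Their law within each interval is symmetric under exchanging its two halves. So each $x_a$ is uniform, and the $T_I$ are centered and mutually orthogonal.

Removing or inserting a point changes $T_I$ and $N_I$ by one for a single interval at each level. Also $|\log(z_{n+1}/z_n)|\le1/M$. Moving a point therefore changes $\log\Phi$ by at most $4$, which proves (a).

Reweighting a law by a decreasing function of $|T|$ cannot increase its second moment. Given $N_I$, the law of $T_I$ is a product of a binomial weight and, when $|I|>2^{-M}$, the weight $e^{-|T_I|/M}$. Both decrease in $|T_I|$ within the allowed parity class. Dropping one or the other gives
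$$
\mathbb ET_I^2\le\mathbb EN_I=L|I|\quad\text{for all }I,\qquad\mathbb ET_I^2\le CM^2\quad\text{for }|I|>2^{-M}.
$$

Expand $f-\int f=\sum_Ic_Ih_I$, where $h_I$ is $+1$ on the left half of $I$ and $-1$ on the right half. Then
$$
\mathrm{Var}\sum_af(x_a)=\sum_I|c_I|^2\,\mathbb ET_I^2\le L\|f\|_2^2,
$$
which is (b). If $f$ is the indicator of $[0,s)$, at most one $c_I$ per level is nonzero, and $|c_I|\le1$. The variance is then at most $CM^3+\sum_{l\ge M}L2^{-l}\le CM^3$. Dividing by $L^2$ and integrating over $s$ gives (c). ∎

## C Mean and variance of the GUE trace

We prove Lemma 5. The GUE eigenvalues form a determinantal process whose kernel $K$ projects onto the oscillator states $|0\rangle,\dots,|L-1\rangle$, with position operator $x=(a+a^\dagger)/\sqrt L$ [21]. Put $D=e^{-itx}$ and $K_t=DKD^\dagger$. Then
$$
\langle Z(t)\rangle=\mathrm{Tr}\,KD,\qquad V:=\mathrm{Var}\,Z(t)=\mathrm{Tr}\,K(1-K_t).
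$$

**The variance.** The diagonal entries of $K_t-K$ are nonpositive for $n<L$ and nonnegative for $n\ge L$. Their absolute values $\Delta_n$ sum to $2V$. Hence
$$
2V\le\|K_t-K\|_1\le t\,\|[x,K]\|_1=2t,
$$
and clearly $V\le L$.

For the lower bound, let $Y=a^\dagger a-L+\frac12$ and $y_n=n-L+\frac12+t^2/L$. The relation $D^\dagger aD=a-it/\sqrt L$ gives
$$
\langle n|D^\dagger YD|n\rangle=y_n,\qquad\langle n|D^\dagger Y^3D|n\rangle=y_n^3+\frac{t^2}{L}\big(3(2n+1)y_n+1\big).
$$
Summing over $n<L$ evaluates $\mathrm{Tr}(K_t-K)Y$ and $\mathrm{Tr}(K_t-K)Y^3$:
$$
\sum_n\big|n-L+\tfrac12\big|\,\Delta_n=t^2,\qquad\sum_n\big|n-L+\tfrac12\big|^3\Delta_n=\frac{t^2}4+\frac{3t^4}2+\frac{t^6}{L^2}.
$$
For $t\ge1$, Hölder's inequality yields
$$
2V\ge\frac{t^3}{(2t^4+t^6/L^2)^{1/2}}\ge\frac{\min(t,L)}{\sqrt3}.
$$
This proves (a).

**The mean.** We have $[a,D]=-itD/\sqrt L$ and $\|[K,a]\|_1=\sqrt L$. Thus $t|\langle Z\rangle|/\sqrt L=|\mathrm{Tr}\,[K,a]D|\le\sqrt L$, which is (b).

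For (c) we use the exact formula $\langle Z(t)\rangle=e^{-t^2/2L}\,\mathsf L^{(1)}_{L-1}(t^2/L)$, where $\mathsf L^{(1)}_{L-1}$ is a generalized Laguerre polynomial [19]. By Laguerre's equation, $\phi(t)=t^{3/2}\langle Z(t)\rangle/L$ satisfies
$$
\phi''+\Big(4-\frac3{4t^2}\Big)\phi=\frac{t^2}{L^2}\,\phi .
$$
The equation with zero right side has the solutions $\sqrt tJ_1(2t)$ and $\sqrt tY_1(2t)$. Both are bounded on $[1,\infty)$, so its Green function is bounded there. By the semicircle law and $\langle\mathrm{Tr}H^2\rangle=L$, the data $\phi(1),\phi'(1)$ converge to those of $\sqrt tJ_1(2t)$. Variation of constants gives
$$
\big|\phi(t)-\sqrt tJ_1(2t)\big|\le o(1)+C\int_1^t\frac{s^2}{L^2}|\phi(s)|\,ds .
$$
Grönwall's inequality shows that $\phi$ is bounded on $[1,L^{2/3}]$, and (c) follows. ∎
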